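# Unbiased Differentially Private Release of Many Quantiles: Optimal Range and a Square-Root Law for the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Moataz and Ramon gave an unbiased, purely private mechanism for one sample quantile, and described a quadratic expansion of the clipping range $[a,b]$ as the price of removing the bias. We show that this price is avoidable and identify the one that is not. Any number $m$ of quantiles can be released with $\epsilon$-differential privacy, no bias on any dataset, and a range expansion of $50(b-a)/\epsilon$, which is optimal up to a constant for $\epsilon\le 1$. On regular datasets the error grows like $\sqrt m$, up to logarithms. We prove that this exponent is optimal among unbiased mechanisms, although biased mechanisms achieve error polylogarithmic in $m$. The lower bound rests on a new inequality: a $\pm1$ walk whose law changes by a bounded factor under every reflection travels at most $T^{1/2+o(1)}$ in $T$ steps, in root mean square.

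## 1 Introduction

Statistics published under differential privacy [DMNS06] are often averaged afterwards over regions, institutions or time periods. Averaging reduces noise but not bias. This motivates mechanisms whose expected output equals the requested statistic on every dataset.

The usual quantile mechanisms are biased. Moataz and Ramon [MR, Theorems 7.4 and 7.5] proposed UBEXP, which symmetrizes the data around a single target quantile. Without distributional assumptions, they report an expansion of the clipping range by $\mathcal O(n^2(b-a))$, and they present a quadratic expansion as necessary.

We study unbiased release of any number $m$ of quantiles. Rescale the range to $[0,1]$, and let $w$ bound the distance between order statistics that are $\lceil 1/\epsilon\rceil$ ranks apart. For evenly spread data, $w$ is of order $1/(\epsilon n)$. A biased mechanism can achieve error $\mathcal O(w\log^2(2m))$. For equally spaced quantiles, we show that the optimal unbiased error is

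$$\frac{w}{\epsilon}\,\sqrt{\min(m,1/w)}\;\cdot\; m^{\pm o(1)} .$$

Our contributions are:

- An unbiased, purely private mechanism for any set of quantiles. Its range expansion is independent of $n$ and $m$, and optimal up to a constant (Section 4).
- The upper bound above, attained by the same mechanism (Section 5).
- The lower bound above. It holds at every fixed privacy level, even when a bias of $w/20$ is allowed (Section 6).

Section 2 fixes notation and Section 3 discusses earlier work. Sections 4 to 6 state the results, and Section 7 lists their limitations. All proofs are in the appendix.

## 2 Preliminaries

After an affine change of scale, datasets lie in $[0,1]^n$. Errors and range expansions for $[a,b]$ are obtained by multiplying by $b-a$. We use the following notation:

- $x_{(i)}$ is the $i$-th smallest entry of $X$, with $x_{(i)}=0$ for $i\le0$ and $x_{(i)}=1$ for $i>n$.
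- $\|\cdot\|_p$ is a vector norm, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$.
- $K=\lceil1/\epsilon\rceil$, and $\mathrm{Lap}(s)$ is the centered Laplace law of scale $s$.
- $c$ and $C$ are positive constants that may change from line to line.

**Definition 2.1 (Sample quantiles and bias).** Fix ranks $r_1<\dots<r_m$ in $[n]$ and let $Q(X)=(x_{(r_1)},\dots,x_{(r_m)})$. A mechanism $M$ is *unbiased* if $\mathbb E M(X)=Q(X)$ for every $X\in[0,1]^n$.

**Definition 2.2 (Differential privacy [DMNS06]).** Write $X\sim X'$ if the datasets differ in one entry. A mechanism $M$ is $\epsilon$-DP if $\mathbb P(M(X)\in O)\le e^\epsilon\,\mathbb P(M(X')\in O)$ for all $X\sim X'$ and all Borel sets $O$.

Raising one entry lowers no order statistic, and raises their sum by at most $1$. For $X\sim X'$ we have

$$x_{(i-1)}\le x'_{(i)}\le x_{(i+1)},\qquad \|Q(X)-Q(X')\|_1\le1. \tag{1}$$

If $M$ is $\epsilon$-DP, the density ratio of the two output laws lies in $[e^{-\epsilon},e^\epsilon]$. Hence, for integrable $f$,

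$$|\mathbb Ef(M(X))-\mathbb Ef(M(X'))|\le(e^\epsilon-1)\,\mathbb E|f(M(X))|. \tag{2}$$

**Definition 2.3 (Regular datasets).** For $w\in(0,1]$, a dataset is *$w$-regular* if $x_{(i+K)}-x_{(i)}\le w$ for every integer $i$. It then satisfies

$$|x_{(i+k)}-x_{(i)}|\le w(1+\epsilon|k|)\quad\text{for all integers } i,k. \tag{3}$$

Ties are allowed. By the Chernoff bound, a sample from a density bounded away from zero on $[0,1]$ is $w$-regular with high probability for $w=\mathcal O((K+\log n)/n)$. Our mechanism uses regularity only for its error bound.

## 3 Related work

**Single quantile release:**

The exponential mechanism [MT07] is the standard tool [Smi11]. Asi and Duchi [AD20] relate its error to the modulus of continuity at distance about $1/\epsilon$, which motivates Definition 2.3. Besides UBEXP, smooth sensitivity [NRS07] gives an unbiased mechanism when used with symmetric polynomial-tailed noise of finite variance. Its error on regular data is $\mathcal O(w/\epsilon)$ and its output is unbounded. For $m=1$ we obtain the same error with a bounded output.

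**Multiple quantile release:**

Kaplan, Schnapp and Stemmer [KSS22] and Imola et al. [IBK+25] obtain error polylogarithmic in $m$, without unbiasedness. Unbiased methods lose much more. By (1), the Laplace mechanism has error of order $1/\epsilon$. Smooth sensitivity in dimension $m$ uses a smoothing parameter of order $\epsilon/m$, so its error on evenly spaced data is at least of order $\min(wm,1)/\epsilon$. We know of no earlier $\sqrt m$ upper bound for unbiased quantiles under pure privacy, and of no earlier lower bound polynomial in $m$.

**Unbiased private estimation:**

Kamath et al. [KMR+23] study bias in mean estimation. Treating a clipped part and a remainder separately, as we do, appears in their work. Nikolov and Tang [NT23] prove lower bounds for unbiased means by comparing output laws on adjacent datasets, as in (2). Calmon et al. [CDD+25] and Hillebrand et al. [HIPS26] remove bias by postprocessing Laplace noise. The order statistics in [HIPS26] are those of a vector of noisy counts, which is a different problem. Our Lemma 4.1 adapts the hypercube randomizer of Duchi, Jordan and Wainwright [DJW18], and uses Haar coefficients as in [XWG10].

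**Santha–Vazirani sources:**

The distributions in Section 6 are prefix products of strong Santha–Vazirani sources [SV86, RVW04]. McGregor et al. [MMP+10] observed that conditioning on a private output produces such a source. With independent increments, the associated walk is the coin-turning walk [EVW19]. We need a bound that allows dependence at every scale.

## 4 Unbiased many-quantile mechanism - UBMQ

In Sections 4 and 5, $0<\epsilon\le1$ and $\alpha=\epsilon/4$. Define

$$\ell=1+\lceil\log_2m\rceil,\qquad \Gamma(\rho)=\min\big(\rho\sqrt m,\ \ell^{3/2}\sqrt\rho\big).$$

The function $\Gamma$ is increasing, and $\Gamma(t\rho)\le t\,\Gamma(\rho)$ for $t\ge1$. Let $\rho_0\in(0,1]$ be the solution of $\Gamma(\rho_0)=1$.

The mechanism starts from a biased estimate and adds an unbiased estimate of the residual. It uses two randomizers.

**Lemma 4.1 (Bounded randomizers).**

1. *For $\rho\in(0,1]$ there is a randomized map $L_\rho$ on $\{v\in\mathbb R^m:\|v\|_\infty\le\rho,\ \sum_j|v_{j+1}-v_j|\le2\}$ with $\mathbb EL_\rho(v)=v$ and $\|L_\rho(v)\|_\infty\le5\Gamma(\rho)/\alpha$. Its output laws on any two inputs are within a factor $e^\alpha$.*
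2. *There is a randomized map $L'$ on $[-1,1]^m$ with $\mathbb EL'(v)=v$ and $\|L'(v)\|_\infty\le1+1/\alpha$. Its output laws on $v$ and $v'$ are within a factor $e^{\alpha\|v-v'\|_1}$.*

**Definition 4.2 (UBMQ).** A *pilot* is an $\alpha$-DP mechanism whose output is a nondecreasing vector in $[0,1]^m$. Given a pilot, proceed as follows.

1. Let $\hat q$ be the pilot's output and let $v=Q(X)-\hat q$. Let $\bar v$ be $v$ clipped coordinatewise to $[-\rho_0,\rho_0]$.
2. Compute
$$V=\max_{j\in[m],\,k\in\mathbb Z}e^{-\alpha|k|/3}\,|x_{(r_j+k)}-\hat q_j|,\qquad \bar V=\min(V,\rho_0).$$
Draw $\xi\sim\mathrm{Lap}(1/3)$, and set $U=\bar Ve^\xi$ and $\rho=\min(U,\rho_0)$.
3. Draw $Y=L_\rho\big(\mathbb 1\{U\ge\bar V\}\,\bar v\big)$.
4. Draw $Y'=\mathbb 1\{U\ge\rho_0\}\,L'(v-\bar v)$.

The output is $M(X)=\hat q+2Y+2Y'$.

The random radius $\rho$ may be too small to contain the residual. Step 3 passes the residual on with probability exactly $1/2$, whatever the dataset, and only when it fits. The factor $2$ then restores the mean.

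**Theorem 4.3 (UBMQ DP guarantees).** *For every pilot, UBMQ is $\epsilon$-DP.*

**Theorem 4.4 (Bias and range of UBMQ).** *For every pilot, UBMQ is unbiased and takes values in $[-50/\epsilon,\ 1+50/\epsilon]^m$. Conversely, if an unbiased $\epsilon$-DP mechanism for one quantile takes values in $[-s,1+s']$, then $s,s'\ge1/(e^\epsilon-1)$.*

The optimal expansion is therefore $\Theta((b-a)/\epsilon)$, even when all $n$ order statistics are released.

## 5 Consistency guarantees

We first give a pilot whose error has no dependence on $n$ beyond $w$. It combines the exponential mechanism with the tree mechanism [DNPR10, CSS11], as [IBK+25] do in a different way.

**Lemma 5.1.** *For every $w\in(0,1]$ there is a pilot such that, on every $w$-regular dataset,*
$$\big(\mathbb E\|\hat q-Q(X)\|_\infty^2\big)^{1/2}\le Cw\log^2(2m),$$
*where $C$ is an absolute constant.*

**Theorem 5.2 (Error of UBMQ).** *Let $X$ be $w$-regular, and let $\Delta=(\mathbb E\|\hat q-Q(X)\|_\infty^2)^{1/2}$ be the error of the pilot. Then*
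$$\big(\mathbb E\|M(X)-Q(X)\|_\infty^2\big)^{1/2}\le\frac{72\,\Gamma(w)}{\epsilon}\Big(5+\frac\Delta w\Big).$$
*With the pilot of Lemma 5.1, this is at most*
$$C\,\frac w\epsilon\,\sqrt{\min(m,1/w)}\;\log^{7/2}(2m).$$

## 6 A 'no free lunch' theorem for unbiased quantile release

Moving records to the left of a target shifts its position in the sorted data, together with the positions of later targets. On staircase-shaped data, a shift by half a step switches each of these targets between "at a jump" and "between two jumps". This leads to the following notion.

**Definition 6.1 (Reflection stability).** Let $R_i$ negate coordinates $i,\dots,T$ of a vector. A random vector $S\in\{\pm1\}^T$ is *$\theta$-stable* if $\mathbb P(S=s)\le e^\theta\,\mathbb P(S=R_is)$ for all $s$ and all $i\in[T]$.

**Lemma 6.2 (Stable walks are almost diffusive).** *For all $\theta,\eta>0$ there is $C=C(\theta,\eta)$ such that, for every $T$, every $\theta$-stable $S\in\{\pm1\}^T$ and every $a\in\mathbb R^T$,*
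$$\Big\|\sum_{t=1}^Ta_tS_t\Big\|_{L^2}\le C\,T^\eta\,\|a\|_2 .$$

The proof is in Appendix C.1. Splitting the walk in half repeatedly loses a constant factor at every scale, and so a power of $T$. To avoid this, we bound the correlations at all scales by the increments of one bounded martingale. Along any nested sequence of intervals, only a few scales can then be costly.

Define
$$\mathrm{err}_w(M)=\sup_{X\ w\text{-regular}}\ \max_{j\in[m]}\ \|M_j(X)-x_{(r_j)}\|_{L^2}.$$

**Theorem 6.3 (Lower bound).** *For all $\epsilon_0>0$ and $\eta\in(0,1/2)$ there is $c=c(\epsilon_0,\eta)>0$ with the following property. Let*
$$0<\epsilon\le\epsilon_0,\qquad 1\le m\le n,\qquad r_j=\Big\lceil \frac{jn}{m+1}\Big\rceil,\qquad \frac{16K}{n}\le w\le1,$$
*and put $\mu=\min(m,1/w)$. If $M$ is $\epsilon$-DP and $\|\mathbb EM(X)-Q(X)\|_\infty\le w/20$ on every $w$-regular dataset, then*
$$\mathrm{err}_w(M)\ge c\,\frac w\epsilon\,\mu^{1/2-\eta}.$$

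Theorems 4.3, 4.4, 5.2 and 6.3 together give the main result.

**Corollary 6.4 (Optimal unbiased error).** *In the setting of Theorem 6.3 with $\epsilon\le1$,*
$$c\,\mu^{-\eta}\cdot\frac{w\sqrt\mu}{\epsilon}\ \le\ \inf_{M\ \text{unbiased},\ \epsilon\text{-DP}}\mathrm{err}_w(M)\ \le\ C\log^{7/2}(2m)\cdot\frac{w\sqrt\mu}{\epsilon}.$$
*The upper bound is attained with range expansion $50/\epsilon$.*

**Example 6.5.** Release all order statistics, with $m=n$ and $w=16K/n$. The biased pilot has error $\mathcal O(\log^2n/(\epsilon n))$. The best unbiased mechanism has error $\epsilon^{-3/2}n^{-1/2\pm o(1)}$.

## 7 Conclusion

Removing the bias from private quantiles requires a range expansion of only $\Theta((b-a)/\epsilon)$. Its main cost is in the error, which grows by a factor of about $\sqrt{\min(m,1/w)}/\epsilon$.

Our error bounds differ by a factor $m^{o(1)}$, which we have not determined. The lower bound concerns pure privacy, equally spaced ranks and the worst regular dataset. We do not prove it for approximate privacy or for a typical i.i.d. sample. The constants are not optimized, and we report no experiments.

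# Appendix

## A Unbiased many-quantile mechanism - UBMQ

### A.1 Proof of Lemma 4.1

**Part 1.** First consider a vector $z$ with $\|z\|_\infty\le1$ and $\|z\|_1\le s$, where $s\ge1$ is fixed. Let $s'\le3s$ be the least odd integer that is at least $s$. Append $s'$ coordinates in $[0,1]$ so that $\|z\|_1=s'$.

Partition $[0,s')$ into half-open intervals of lengths $|z_i|$, and select those that meet a uniformly shifted copy of $\mathbb Z$. Put $\zeta_i=\operatorname{sign}(z_i)$ for selected $i$, and $\zeta_i=0$ otherwise. Then $\zeta$ has exactly $s'$ nonzero entries and $\mathbb E\zeta=z$.

Let $\tau=\tanh(\alpha/2)$, so $\tau\ge0.497\alpha$. Draw a sign vector $g$ with density $1+\tau\operatorname{sign}\langle g,\zeta\rangle$ relative to the uniform law. The density always lies in $[1-\tau,1+\tau]$, and $(1+\tau)/(1-\tau)=e^\alpha$. Moreover,
$$\mathbb E[g\mid\zeta]=\tau\kappa\,\zeta,\qquad \kappa=2^{-(s'-1)}\binom{s'-1}{(s'-1)/2}\ge\frac1{\sqrt{2s'}}.$$
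Thus $g/(\tau\kappa)$ is unbiased for $z$, its entries have absolute value at most $\sqrt{6s}/\tau\le5\sqrt s/\alpha$, and its laws on any two inputs are within a factor $e^\alpha$.

Applying this to $z=v/\rho$ with $s=m$ gives the bound $5\rho\sqrt m/\alpha$.

Alternatively, pad $v$ to length $2^{\ell-1}$ by repeating its last entry. Its Haar coefficients are its mean and, for each dyadic interval of length at least two, half the difference between the means on the two halves. Each has absolute value at most $\rho$. At each of the $\ell-1$ scales, their absolute values sum to at most $\frac12\sum_j|v_{j+1}-v_j|\le1$. We may therefore apply the randomizer to the coefficients divided by $\rho$, with $s=\ell/\rho$. Each $v_j$ is a signed sum of $\ell$ coefficients, so the resulting bound is $5\ell\rho\sqrt{\ell/\rho}/\alpha=5\ell^{3/2}\sqrt\rho/\alpha$.

Let $L_\rho$ be the construction with the smaller bound.

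**Part 2.** Put $A=1+1/\alpha$. Independently for each $j$, output $\pm A$ with probabilities $(A\pm v_j)/(2A)$. The mean is $v$. The likelihood ratio is at most
$$\prod_j\Big(1+\frac{|v_j-v_j'|}{A-1}\Big)\le e^{\alpha\|v-v'\|_1}.\qquad\square$$

### A.2 Proof of Theorem 4.3

We show that each of $\hat q,U,Y,Y'$ is $\alpha$-DP when the previous ones are fixed. Adaptive composition then gives the theorem. For $\hat q$ this is the assumption.

Fix $\hat q$. We have $V>0$ because the extended order statistics take both values $0$ and $1$. By (1),
$$|x'_{(i)}-\hat q_j|\le\max\big(|x_{(i-1)}-\hat q_j|,\ |x_{(i+1)}-\hat q_j|\big).$$
So $\log V$ and $\log\bar V$ have sensitivity at most $\alpha/3$. Hence $\log U=\log\bar V+\xi$ is $\alpha$-DP.

Fix $U$ as well. Both $Q(X)$ and $\hat q$ are nondecreasing vectors in $[0,1]^m$, so $v$ and $\bar v$ have total variation at most $2$. If $U\ge\bar V$, then $\|\bar v\|_\infty\le\bar V\le\rho$. Otherwise the input of $L_\rho$ is zero. The input is therefore admissible for every dataset, and $Y$ is $\alpha$-DP.

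Finally, the map $v\mapsto v-\bar v$ is coordinatewise $1$-Lipschitz. By (1), $v-\bar v$ has $\ell_1$ sensitivity at most $1$, so $Y'$ is $\alpha$-DP. $\square$

### A.3 Proof of Theorem 4.4

Condition on $\hat q$. Since $\mathbb P(U\ge\bar V)=1/2$, we have $\mathbb EY=\bar v/2$. Also $\mathbb EY'=\mathbb P(U\ge\rho_0)(v-\bar v)$. If $v\ne\bar v$, then $V\ge\|v\|_\infty>\rho_0$, so $\bar V=\rho_0$ and $\mathbb P(U\ge\rho_0)=1/2$. In every case $\mathbb EY'=(v-\bar v)/2$. Hence $\mathbb EM(X)=\hat q+v=Q(X)$.

If $Y'\neq0$, then $\Gamma(\rho)=1$. Since $1+1/\alpha\le1.25/\alpha$,
$$\|M(X)-\hat q\|_\infty\le\frac{(10+2.5)\,\Gamma(\rho)}{\alpha}=\frac{50\,\Gamma(\rho)}\epsilon\le\frac{50}\epsilon. \tag{4}$$

For the converse, let $r$ be the target rank. Let $X$ and $X'$ be adjacent datasets in $\{0,1\}^n$ with $r$ and $r-1$ zeros. Their quantiles are $0$ and $1$. Applying privacy to the nonnegative variables $M+s$ and $1+s'-M$ gives $1+s\le e^\epsilon s$ and $1+s'\le e^\epsilon s'$. $\square$

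## B Consistency guarantees

### B.1 Proof of Lemma 5.1

Round every record up to the grid of mesh $1/\lceil1/w\rceil\in[w/2,w]$ in $[0,1]$. Write $y_{(i)}$ for the rounded order statistics. They are within $w$ of the $x_{(i)}$, and on regular data they satisfy (3) with $2w$ in place of $w$.

**First phase.** For a grid point $t$, let $s_j(t)$ be the least integer $k\ge0$ with $y_{(r_j-k)}\le t\le y_{(r_j+k)}$. By (1), this score has sensitivity $1$. For each $j$, draw a grid point $t_j$ with probability proportional to $\exp(-\epsilon s_j(t)/(16m))$. Together these draws are $\alpha/2$-DP.

Let $i_j$ be the number of grid steps between $t_j$ and $y_{(r_j)}$. The point $y_{(r_j)}$ has score zero. On regular data, a point $i$ steps away has $\epsilon s_j\ge i/4-1$. Hence $\mathbb P(i_j=i)\le3e^{-i/(64m)}$, and
$$\sum_{j}\mathbb E(i_j-64m^2)_+^2\le Cm^4e^{-m}\le C. \tag{5}$$

**Second phase.** Let window $j$ consist of the grid points within $64m^2$ steps of $t_j$. The windows contain $\mathcal O(m^3)$ points in total. At these points, the counts $F(t)=\#\{i:y_i\le t\}$ are prefix sums of a histogram. Lemma D.1 releases them with privacy $\alpha/2$. Its maximum error $E$, rounded up to an integer, satisfies $\|E\|_{L^2}\le C\log^2(2m)/\epsilon$.

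Let $\hat q_j$ be the least point of window $j$ whose noisy count is at least $r_j$. If there is none, take the top of the window.

Points $t<y_{(r_j-E)}$ have noisy count below $r_j$. Points with $y_{(r_j+E)}\le t<1$ have noisy count at least $r_j$. So $\hat q_j$ lies between the projections of $y_{(r_j-E)}$ and $y_{(r_j+E)}$ onto the window. This projection is $1$-Lipschitz and moves $y_{(r_j)}$ by at most $w(i_j-64m^2)_+$. Therefore
$$|\hat q_j-x_{(r_j)}|\le w+2w(1+\epsilon E)+w(i_j-64m^2)_+ .$$
Together with (5), this gives the error bound. Finally sort $\hat q$, which cannot increase its $\ell_\infty$ distance to the sorted vector $Q(X)$. $\square$

### B.2 Proof of Theorem 5.2

We have $\Gamma(\rho)\le\Gamma(V)\max(1,e^\xi)$. Here $\xi$ is independent of $V$, and $\mathbb E\max(1,e^\xi)^2=2$. Since $V\le1$, we also have $\|\hat q-Q(X)\|_\infty\le V\le\Gamma(V)$. By (4),
$$\big(\mathbb E\|M(X)-Q(X)\|_\infty^2\big)^{1/2}\le\Big(\frac{50\sqrt2}\epsilon+1\Big)\|\Gamma(V)\|_{L^2}\le\frac{72}\epsilon\|\Gamma(V)\|_{L^2}.$$

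By (3) and $\sup_{u\ge0}(1+u)e^{-u/12}\le5$, we have $V\le5w+\|\hat q-Q(X)\|_\infty$. Hence
$$\Gamma(V)\le\Gamma(w)\big(5+\|\hat q-Q(X)\|_\infty/w\big),$$
which proves the first claim. The second follows from $\Gamma(w)\le\ell^{3/2}w\sqrt{\min(m,1/w)}$. $\square$

## C A 'no free lunch' theorem for unbiased quantile release

### C.1 Proof of Lemma 6.2

Define the increments $\sigma_i=S_{i-1}S_i$, with $S_0=1$. The reflection $R_i$ flips $\sigma_i$ and no other increment. For an interval $I\subseteq[T]$, write $Z_I=\sum_{t\in I}a_tS_t$. We use three properties of a $\theta$-stable vector.

- **(S1)** Every subsequence $(S_{t_1},\dots,S_{t_k})$ is $\theta$-stable. This remains true conditionally on all $\sigma_i$ with $i\notin\{t_1,\dots,t_k\}$. Indeed, $R_{t_j}$ preserves the conditioning and acts on the subsequence as its $j$-th reflection.
- **(S2)** Reweighting the law by a positive function that changes by a factor at most $e^{\theta'}$ under each reflection gives a $(\theta+\theta')$-stable law.
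- **(S3)** Suppose that the law of an observation changes by a factor at most $e^{\theta'}$ when $S$ is reflected. Then the posterior law of $S$ is almost surely $(\theta+\theta')$-stable, by Bayes' rule and (S2).

For $H\in(1/2,1]$, consider the following statement.

> $\mathsf P(H)$: for every $\theta$ there is $C$ such that $\|Z_{[T]}\|_{L^2}\le CT^H$ for all $T$, all $\theta$-stable $S$, and all $a$ with $\|a\|_\infty\le1$.

**Lemma C.1.** *Assume $\mathsf P(H)$. For every $\theta$ there is $C$ such that, for all $T$, all $\theta$-stable $S$ and all $a\neq0$,*
$$\|Z_{[T]}\|_{L^2}\le CT^{H-1/2}\|a\|_2,\qquad \mathbb E\exp\Big(\frac{|Z_{[T]}|}{CT^{H-1/2}\|a\|_2}\Big)\le4 .$$

**Lemma C.2.** *$\mathsf P(H)$ implies $\mathsf P(H')$ whenever $(17H+\frac12)/18<H'\le1$.*

The statement $\mathsf P(1)$ is trivial, and the map $H\mapsto(17H+\frac12)/18$ contracts towards $1/2$. Finitely many applications of Lemma C.2 therefore give $\mathsf P(H)$ for any $H\in(1/2,1]$. The first inequality of Lemma C.1 then gives Lemma 6.2.

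#### C.1.1 Proof of Lemma C.1

Order the indices by decreasing $|a_t|$. Those in positions $2^j,\dots,2^{j+1}-1$ have $|a_t|\le2^{-j/2}\|a\|_2$. By (S1) and $\mathsf P(H)$, their contribution has $L^2$ norm at most $C2^{j(H-1/2)}\|a\|_2$. Summing over $j\le\log_2T$ proves the first inequality.

Let $\Omega=\max_I|Z_I|$, over all intervals. Every interval is a disjoint union of dyadic intervals, with at most two of each length. Under any $(\theta+1)$-stable law, (S1) and the first inequality give
$$\|\Omega\|_{L^2}\le2\sum_{j\le\log_2T}\Big(\sum_{I\text{ dyadic},\,|I|=2^j}\mathbb EZ_I^2\Big)^{1/2}\le C'T^{H-1/2}\|a\|_2 .$$
Let $v$ be twice the right side. Every $(\theta+1)$-stable law gives the set $\{\Omega\le v\}$ probability at least $3/4$.

Let $d(s)$ be the least number of reflections that take $s$ into this set. Reweight the law of $S$ by $e^{d}$. By (S2), the result is $(\theta+1)$-stable, so $\mathbb P(d=0)/\mathbb Ee^d\ge3/4$. Hence $\mathbb Ee^d\le4/3$.

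The $d$ reflections cut $[T]$ into at most $d+1$ intervals, and act on each by a constant sign. So $|Z_{[T]}|\le(d+1)v$, and $\mathbb Ee^{|Z_{[T]}|/v}\le4e/3<4$. $\square$

#### C.1.2 Proof of Lemma C.2

Fix $\theta$ and assume $\|a\|_\infty\le1$. Constants below depend only on $\theta$ and $H$. Let $k$ be a large integer, and first take
$$D=k^3,\qquad T=k^{18D}.$$

For $0\le h\le D$, partition $[T]$ into consecutive intervals of length $k^{18h}$, called *blocks of height $h$*. Divide each block of height $h+1$ into $k$ consecutive *groups*, each made of $k^{17}$ blocks of height $h$. We write $B\prec G$ when $B$ is one of the $k^{17}$ blocks that form the group $G$.

The plan is to use $\mathsf P(H)$ to pass from blocks to groups, and approximate orthogonality to pass from groups to the next blocks.

**Step 1: conditioning so that sums of squares are controlled by their means.**

For a block $B$, let $u(B)$ be the least integer $u\ge0$ with $|Z_B|\le2^u$. For each group $G$ and each $0\le u\le\lceil\log_2T\rceil$, let
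$$N_{G,u}=\#\{B\prec G:u(B)=u\}.$$
This array has at most $T^2$ entries. A reflection changes $|Z_B|$ for at most one block of each height, so it changes the array by at most $2D$ in $\ell_1$ norm.

Let $\tilde N$ be the array with independent $\mathrm{Lap}(2D)$ noise added to each entry. Put $y=40D\log T$, and let $\mathcal E$ be the event $\|\tilde N-N\|_\infty\le y$. Then $\mathbb P(\mathcal E^c)\le T^{-18}$. The values of $\tilde N$ with $\mathbb P(\mathcal E^c\mid\tilde N)>T^{-9}$ have probability at most $T^{-9}$. Since $|Z_{[T]}|\le T$, they contribute at most $1$ to $\mathbb EZ_{[T]}^2$.

Fix any other value of $\tilde N$. **Until Step 4, all probabilities and expectations are conditional on this value.** By (S3), $S$ is now $(\theta+1)$-stable.

On $\mathcal E$ we have $|N_{G,u}-\tilde N_{G,u}|\le y$, and $\mathbb P(\mathcal E)\ge1/2$. So $\tilde N_{G,u}-y\le2\,\mathbb EN_{G,u}$. For large $k$ we have $2y\le k^7$, and hence
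$$N_{G,u}\le2\,\mathbb EN_{G,u}+k^7\quad\text{on }\mathcal E .$$
Multiply by $4^u$ and sum over $u\le\max_{B\prec G}u(B)$. Since $Z_B^2\le4^{u(B)}\le4\max(1,Z_B^2)$, on $\mathcal E$ every group satisfies
$$\sum_{B\prec G}Z_B^2\le8\sum_{B\prec G}(1+\mathbb EZ_B^2)+6k^7\max_{B\prec G}\max(1,Z_B^2). \tag{6}$$

**Step 2: one martingale controls all correlations.**

Let $\chi=\prod_{i=1}^T\sigma_i$. For a nonempty interval $I$, define
$$\psi_I=\mathbb E[\chi\mid\sigma_i,\ i\notin I],\qquad \beta(I)=\mathbb E\psi_I^2\in[0,1].$$
Flipping one increment in $I$ negates $\chi$. Stability therefore gives $|\psi_I|\le\tau$, where $\tau=\tanh((\theta+1)/2)<1$. If $I'\subseteq I$, the tower property gives
$$\mathbb E(\psi_{I'}-\psi_I)^2=\beta(I')-\beta(I).$$

Let $G,G',G''$ be distinct groups of a block $B$, in this order. For $s\in G$ and $t\in G''$, the product $S_sS_t\chi=\prod_{i\notin(s,t]}\sigma_i$ involves no increment in $G'$. Hence $\varphi=Z_GZ_{G''}\chi$ satisfies $\mathbb E[\varphi\chi]=\mathbb E[\varphi\psi_{G'}]$. By Hölder's inequality,
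$$\begin{aligned}\big|\mathbb E[Z_GZ_{G''}(1-\chi\psi_B)]\big|&=\big|\mathbb E[\varphi(\psi_{G'}-\psi_B)]\big|\\&\le\|Z_G\|_{L^4}\|Z_{G''}\|_{L^4}\sqrt{\beta(G')-\beta(B)}.\end{aligned} \tag{7}$$

Define the deterministic weights
$$W(I)=k^{k^2(1-\beta(I))}\in[1,k^{k^2}].$$
They satisfy $W(I')\le W(I)$ whenever $I'\subseteq I$.

**Step 3: induction on the height.**

Let $A_h=(C_0k^{17H+1/2})^h$, where $C_0\ge1$ is chosen below. Let $\mathcal E_h$ be the event that $\mathcal E$ holds and that every block $B$ of every height $h'\le h$ satisfies $|Z_B|\le k^5A_{h'}W(B)$. We claim that for $0\le h\le D$:

- **(i)** $\|Z_B\|_{L^2}\le A_hW(B)$ for every block $B$ of height $h$;
- **(ii)** $\mathbb P(\mathcal E_h^c)\le(h+1)T^{-9}$.

Both hold for $h=0$. Assume them for some $h<D$.

*From blocks to groups.* Let $G$ be a group of blocks of height $h$. On $\mathcal E_h$, inequality (6) gives
$$\sum_{B\prec G}Z_B^2\le22\,k^{17}A_h^2W(G)^2. \tag{8}$$

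Let $f_B$ be the first index of $B$. Condition on all increments other than the $\sigma_{f_B}$ with $B\prec G$. Then $Z_B=a_B'S_{f_B}$ for fixed coefficients $a'_B$, and the conditioning determines whether (8) holds. By (S1), the signs $S_{f_B}$ form a $(\theta+1)$-stable vector of length $k^{17}$.

Apply Lemma C.1 for each value of the conditioning that satisfies (8). For some constant $C_1\ge1$, this gives
$$\mathbb E\big[e^{|Z_G|/v_G}\,\mathbb 1_{\mathcal E_h}\big]\le4,\qquad v_G=C_1k^{17H}A_hW(G). \tag{9}$$
Since $x^4\le24e^x$ for $x\ge0$, we get $\mathbb EZ_G^4\le96v_G^4+T^4(h+1)T^{-9}$. As $v_G\ge1$,
$$\|Z_G\|_{L^4}\le4v_G. \tag{10}$$

Set $C_0=18C_1/\sqrt{1-\tau}$.

*Proof of (ii) for $h+1$.* For large $k$ we have $11\log T\le k^4$. By (9) and a union bound, the probability that $\mathcal E_h$ holds and one of these groups has $|Z_G|>k^4v_G$ is at most $4T^{-10}\le T^{-9}$. If no group does, every block $B$ of height $h+1$ satisfies
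$$|Z_B|\le k^5C_1k^{17H}A_hW(B)\le k^5A_{h+1}W(B).$$

*Proof of (i) for $h+1$.* Let $B$ have height $h+1$, and put $v=C_1k^{17H}A_hW(B)$. Each of its $k$ groups has $v_G\le v$. Call a group *exceptional* if $\beta(G)-\beta(B)>k^{-2}$. Such a group has $W(G)\le W(B)/k$. By (10), the exceptional groups together contribute at most $4v$ to $\|Z_B\|_{L^2}$.

List the other groups in order, and assign them alternately to two families. Between any two members of one family lies a nonexceptional group. Let $\Sigma$ be the sum of $Z_G$ over one family. Use (10) on the diagonal terms, and (7) with (10) on the others:
$$(1-\tau)\,\mathbb E\Sigma^2\le\mathbb E[\Sigma^2(1-\chi\psi_B)]\le2k\cdot16v^2+k^2\cdot\frac{16v^2}k=48kv^2 .$$
Therefore
$$\|Z_B\|_{L^2}\le4v+2v\sqrt{\frac{48k}{1-\tau}}\le\frac{18\sqrt k\,v}{\sqrt{1-\tau}}=A_{h+1}W(B).$$
This completes the induction.

**Step 4: conclusion.**

Take $h=D$ in (i) and average over $\tilde N$. Under the original law,
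$$\|Z_{[T]}\|_{L^2}\le1+C_0^D\,k^{(17H+1/2)D}\,k^{k^2}=T^{(17H+1/2)/18+o(1)}\qquad(k\to\infty),$$
because $\log T=18k^3\log k$. The $o(1)$ term is uniform in $S$ and $a$.

For a general length $T$, pad to the next length of the form $k^{18k^3}$, using zero coefficients and independent uniform increments. This preserves stability, and the new length is $T^{1+o(1)}$. Bounded lengths are covered by $|Z_{[T]}|\le T$. This proves $\mathsf P(H')$. $\square$

### C.2 Proof of Theorem 6.3

Write $\mathrm{err}=\mathrm{err}_w(M)$, and assume that it is finite. Constants depend only on $\epsilon_0$ and $\eta$. In particular, $e^\epsilon-1\le C\epsilon$. Randomly permuting the input preserves the hypotheses and does not increase $\mathrm{err}$, so we treat datasets as multisets.

**Step 1: staircase datasets.**

Let $N=\lceil1/w\rceil$, so that $KN\le n/8$. Let $J\subseteq[n]$ consist of $N$ ranks that are pairwise at least $K$ apart. Define $X^J$ by
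$$x^J_{(i)}=\min\big(1,\ w\,|J\cap[i]|\big).$$
This dataset is $w$-regular. Suppose that a run of consecutive elements of $J$ is shifted by $d$, preserving the order and separation. Only two multiplicities change, by $d$ and $-d$. The shift therefore replaces $|d|$ records.

Take $r=r_{\lceil m/2\rceil}\le\lceil n/2\rceil$ and $J=\{r,r+K,\dots,r+(N-1)K\}$. The datasets $X^J$ and $X^{J+1}$ are adjacent, and their $r$-th order statistics are $w$ and $0$. Apply (2) to the output for rank $r$, minus $w$. This gives $0.9w\le(e^\epsilon-1)\,\mathrm{err}$.

The theorem follows when $\mu$ is bounded by any constant. From now on, $\mu$ is large.

**Step 2: a prior with little drift.**

Let $\lambda=\lceil C\log^2\mu\rceil$ for a large constant $C$, and let $T=\lfloor\mu/(100\lambda)\rfloor$. Draw $z$ uniformly from $\{0,1\}^T$, and release its prefix sums using Lemma D.1 with privacy parameter $1$. With probability at least $1-\mu^{-2}$, all errors are at most $\lambda/2$.

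Fix a value of the release for which this event has conditional probability at least $1-\mu^{-2}$. Let $\pi$ be the posterior law of $z$. Choose a vector $z^*\in\{0,1\}^T$ whose prefix sums are within $\lambda/2$ of the release, and define
$$D_t=\sum_{i\le t}(z_i-z_i^*),\qquad S_t=(-1)^{D_t},\qquad \mathcal G=\Big\{\max_t|D_t|\le\lambda\Big\}.$$

From now on $z\sim\pi$, so $\mathbb P(\mathcal G^c)\le\mu^{-2}$. The map $z\mapsto S$ is a bijection, and flipping $z_i$ applies $R_i$. By (S3), $S$ is $1$-stable. In particular,
$$\mathbb P(\mathcal G,\ S_t=1)\ge\frac1{1+e}-\mu^{-2}\ge\frac14. \tag{11}$$

**Step 3: the hard datasets.**

Consecutive terms of $0,r_1,\dots,r_m$ differ by at most $2n/\mu$. Also $K\le n/(16\mu)$. For $t\in[T]$, let $p_t$ be the least target rank that is at least $10\lambda tn/\mu$. It exists because $10\lambda Tn/\mu\le n/10\le r_m$. With $p_0=0$,
$$p_t-p_{t-1}\ge8\lambda n/\mu\ge128\lambda K,\qquad p_T\le n/8 .$$

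For $z\in\{0,1\}^T$ and $\nu\in\{0,1\}$, set
$$J_t(z,\nu)=\{p_t+K(2l+D_t)+\nu:\ l\in\mathbb Z,\ |l|\le\lambda\}.$$
We have $|D_1|\le1$ and $|D_{t+1}-D_t|\le1$. So for every $z$ these sets are in increasing order, and all their elements are positive and at least $K$ apart. The largest element is at most $n/8+K(2\lambda+T+1)\le n/4$.

Their union has $T(2\lambda+1)\le\mu\le1/w$ elements. Complete it to $N$ elements with the fixed ranks $n,n-K,n-2K,\dots$, all of which are at least $7n/8$. Let $X(z,\nu)$ be the resulting staircase dataset.

By Step 1, every $X(z,\nu)$ is $w$-regular. Changing $\nu$ replaces one record, and flipping one $z_i$ replaces $K$ records.

Let
$$q_t(z,\nu)=x_{(p_t)}(z,\nu)-w(t-1)(2\lambda+1).$$
We always have $|q_t|\le w\mu$. On $\mathcal G$, the sets $J_s$ with $s<t$ lie below $p_t$, and those with $s>t$ lie above it. So on $\mathcal G$,
$$q_t(z,\nu)=w\,|J_t(z,\nu)\cap[p_t]|\in[0,\ w(2\lambda+1)].$$
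Also on $\mathcal G$, we have $p_t\in J_t(z,0)$ exactly when $D_t$ is even. Hence
$$q_t(z,0)-q_t(z,1)=w\,\mathbb 1\{S_t=1\}\quad\text{on }\mathcal G. \tag{12}$$

**Step 4: two bounds on a correlation.**

Let $Y_t^\nu$ be the output of $M(X(z,\nu))$ for rank $p_t$, minus $w(t-1)(2\lambda+1)$. Define
$$F^\nu=\mathbb 1_{\mathcal G}\sum_{t=1}^TS_tY_t^\nu .$$
By (11), (12) and the bias assumption,
$$\mathbb EF^0-\mathbb EF^1\ge T\Big(\frac w4-\frac{2w}{20}\Big)\ge\frac{wT}7. \tag{13}$$

For the other direction, apply (2) for each fixed $z$ and average:
$$\mathbb EF^0-\mathbb EF^1\le(e^\epsilon-1)\,\mathbb E|F^0|\le C\epsilon\,\Big\|\sum_tS_tY_t^0\Big\|_{L^2}. \tag{14}$$

By group privacy, flipping $z_i$ changes the law of $Y^0$ by a factor at most $e^{K\epsilon}\le e^{1+\epsilon_0}$. By (S3), $S$ is $(2+\epsilon_0)$-stable conditionally on $Y^0$. Apply Lemma 6.2 conditionally, with coefficients $a=Y^0$ and exponent $\eta/2$:
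$$\mathbb E\Big(\sum_tS_tY_t^0\Big)^2\le CT^\eta\sum_t\mathbb E(Y_t^0)^2. \tag{15}$$
The bounds on $q_t$ and $\mathbb P(\mathcal G^c)\le\mu^{-2}$ give
$$\|Y_t^0\|_{L^2}\le\mathrm{err}+\|q_t(z,0)\|_{L^2}\le\mathrm{err}+w(2\lambda+2).$$

Combining this with (13), (14) and (15),
$$\mathrm{err}\ge c\,\frac w\epsilon\,T^{1/2-\eta/2}-w(2\lambda+2).$$
Here $T\ge c\mu/\log^2\mu$, $\lambda=\mathcal O(\log^2\mu)$ and $\epsilon\le\epsilon_0$. For large $\mu$, the right side is at least $(w/\epsilon)\,\mu^{1/2-\eta}$. $\square$

## D Technical complement

**Lemma D.1 (Tree mechanism [DNPR10, CSS11]).** *Let a vector in $\mathbb R^d$ have $\ell_1$ sensitivity at most $2$, and let $\gamma>0$. Its prefix sums have a $\gamma$-DP release whose maximum error $E$ satisfies*
$$\mathbb P\big(E>C\gamma^{-1}\log(2d)\,(\log(2d)+u)\big)\le e^{-u}\quad\text{for all }u\ge0,$$
*where $C$ is an absolute constant.*

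*Proof.* Let $L=1+\lceil\log_2d\rceil$, and add independent $\mathrm{Lap}(2L/\gamma)$ noise to the sum over each dyadic interval. These sums have joint $\ell_1$ sensitivity at most $2L$, which gives privacy. Each prefix error is a sum of at most $L$ noise variables, and each of these has moment generating function $4/3$ at $\pm\gamma/(4L)$. Hence
$$\mathbb P(E>y)\le2d\,(4/3)^Le^{-\gamma y/(4L)},$$
and the claim follows. $\square$
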